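# Learning an Entire Infinite Eigenbasis, One Plane Rotation at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamkari, Nabizadeh and Solomon learn orthonormal bases of function spaces by stochastic gradient ascent over paths in the infinite-dimensional orthogonal group. They prove that rank-2 generators are expressive, but give no guarantee that training finds the desired basis. We prove such a guarantee for their diagonalization objective, with the gradient taken in the generator itself. Each sample then rotates the basis in a single plane. We show that, from every initial basis, all infinitely many basis functions converge almost surely to the correct eigenspaces, in the correct order. For a power-law index prior, the last of $N$ iterates has error $N^{-1/2}$ at every index simultaneously, up to a factor polynomial in $\log N$, the index and the inverse eigenvalue. The exponent $1/2$ is optimal among all estimators. The bound involves no eigengap, no dimension and no initial overlap with the target. It requires one scalar in each gradient to be slightly noisy, and without that noise no uniform rate exists. The proof rests on a family of exact Lyapunov functions that control the dynamics at every spectral scale.

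## 1 Introduction

The eigenfunctions of a covariance operator, a kernel or a Laplacian form an infinite orthonormal basis (ONB), yet learning algorithms usually fix a finite number of them in advance. Kamkari, Nabizadeh and Solomon [1] propose to learn the whole basis. They rotate a reference ONB $\{\varphi_i\}$ by an orthogonal operator $Q$, obtained by integrating finite-rank skew-adjoint generators, and maximize

$$\mathcal J(Q)=\sum_{i\ge1}p_i\langle Q\varphi_i,AQ\varphi_i\rangle=\mathbb E_{i\sim p,\,X}\langle X,Q\varphi_i\rangle^2 . \tag{1}$$

Here $A$ is the covariance of a random function $X$, and $p$ is a strictly decreasing prior on indices. Their theorems describe which rotations can be approximated and what a maximizer must look like. We address the remaining question:

*Does stochastic training find the entire infinite eigenbasis, and how many samples does it need?*

The usual arguments do not apply. Every ordering of the eigenfunctions is a critical point of (1), so there are uncountably many saddles, with arbitrarily weak curvature. The group has no Haar measure from which to draw a generic start. A basis function can drift weakly to zero. Even the maximizer may lie outside the group searched in [1], whose elements satisfy $\sum_i\|Q\varphi_i-\varphi_i\|^2<\infty$.

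Our starting point is that the gradient flow for $A$ also increases the objective for $f(A)$, for every increasing $f$. A logarithmic choice of $f$ shows that the basis nearly diagonalizes $A$ at all spectral scales, most of the time. The nonlinear interactions near a saddle are then weaker than the sampling noise, down to the statistical resolution $N^{-1/2}$.

Our contributions are: (i) almost sure convergence of the whole ordered basis from every start; (ii) a last-iterate, gap-free rate $\widetilde O(N^{-1/2})$ for all indices in a single run; (iii) a polynomial rate for (1) that is uniform over data distributions; and (iv) proofs that the exponent $1/2$ cannot be improved and that the noise condition cannot be dropped.

## 2 Related Work

**Double-bracket flows.** The gradient flow of (1) is Brockett's flow [2, 3], which is closely related to weighted neural PCA rules [4]. In finite dimensions it sorts the spectrum from almost every start. Bach and Bru [5] study the deterministic flow for operators. Li and Feng [6] analyze Cayley discretizations of a double-bracket flow in finite dimensions. They obtain almost-everywhere convergence and local rates under an eigengap, with an entry time that depends on the initialization. We know of no earlier global, gap-free rate of optimal order for stochastic ascent on (1) with distinct weights, even in finite dimensions.

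**Streaming PCA.** Oja's algorithm [7] has near-optimal guarantees for a fixed number of components from a random start, both with an eigengap [9] and without one [8]. Gu et al. [10] obtain the gap-free rate $\widetilde O(N^{-1/2})$ in Rayleigh quotient for the top component, under a second-moment assumption. These bounds have much better constants than ours. They rely on writing the iterate as a product of independent matrices applied to a Gaussian initial frame. We have no such formula for (1), where each basis function is driven by all the others. Li et al. [11] describe the escape of a single Oja vector from a saddle through diffusion limits. Nanshan et al. [12] treat online functional PCA with finitely many components in a fixed spline space.

**Escaping saddles.** Avoidance of unstable equilibria by noise goes back to Pemantle [13] and Brandière and Duflo [14]. Quantitative versions include [15, 16, 17], and [16] is dimension-free. These bounds are generic: for instance, [17] needs about $\epsilon^{-7}$ steps to resolve curvature $\epsilon$, whereas optimality here requires $\epsilon^{-2}$. We borrow from [13] the idea of tracking the size of an unstable coordinate. Our use of spectral cutoffs with commutator errors is modeled on localization arguments for Schrödinger operators [18].

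## 3 Mathematical Preliminaries

**Function spaces and operators.** Let $H$ be a real, separable, infinite-dimensional Hilbert space, such as $L^2(\Omega)$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Inner products of operators are Hilbert–Schmidt. Put $(x\otimes y)z=\langle y,z\rangle x$ and $x\wedge y=x\otimes y-y\otimes x$.

**Data.** Let $X$ be a random element of $H$, scaled so that $\mathbb E\|X\|^4\le1$. Put $A=\mathbb E[X\otimes X]$, so $\operatorname{tr}A\le1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, followed by zeros if there are finitely many. Let $e_1,e_2,\dots$ be corresponding orthonormal eigenfunctions.

**Bases and errors.** The prior satisfies $p_1>p_2>\dots>0$ and $\sum p_i=1$. For an ONB $\phi_i=Q\varphi_i$, define

$$M=\sum_ip_i\,\phi_i\otimes\phi_i,\qquad F_k=\sum_{i\le k}\phi_i\otimes\phi_i,\qquad D_k=\sum_{i\le k}\big(\lambda_i-\langle\phi_i,A\phi_i\rangle\big).$$

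The *deficit* $D_k\in[0,1]$ is the excess reconstruction error of the first $k$ basis functions over exact PCA. With $F_k^\perp=I-F_k$, every $\lambda\in[\lambda_{k+1},\lambda_k]$ satisfies

$$D_k=\operatorname{tr}\big(F_k^\perp(A-\lambda)_+\big)+\operatorname{tr}\big(F_k(\lambda-A)_+\big).\tag{2}$$

Applying this to $k-1$ and $k$ gives

$$\langle\phi_k,|A-\lambda_k|\phi_k\rangle\le D_{k-1}+D_k .\tag{3}$$

Small deficits therefore force each individual $\phi_k$ to concentrate on eigenvalues near $\lambda_k$.

**Training.** The gradient of $\langle X,\phi_i\rangle^2$ with respect to an infinitesimal rotation is $\langle X,\phi_i\rangle\,X\wedge\phi_i$, which has rank at most two.

**Definition 1** (Rank-2 stochastic ascent). Fix any orthogonal $Q_0$, deterministic steps $\eta_n>0$, and $\sigma\in(0,1]$. At step $n$, draw $i_n\sim p$ and a copy $X_n$ of $X$, independently of each other and of the past $\mathcal F_n$. Let $\xi_n$ be any estimate of the coefficient satisfying

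$$\mathbb E[\xi_n\mid\mathcal F_n,i_n,X_n]=\langle X_n,Q_n\varphi_{i_n}\rangle,\quad \mathbb E\big[|\xi_n|\mid\mathcal F_n,i_n,X_n\big]\ge\sigma,\quad \mathbb E\big[\xi_n^2\|X_n\|^2\mid\mathcal F_n\big]\le2.\tag{4}$$

Set $K_n=\xi_n\,X_n\wedge Q_n\varphi_{i_n}$ and $Q_{n+1}=U_nQ_n$. Here $U_n$ is either $\exp(\eta_nK_n)$ or the Cayley step $(I-\frac{\eta_n}2K_n)^{-1}(I+\frac{\eta_n}2K_n)$.

For example, (4) holds when $\xi_n$ is the exact coefficient plus an independent fair sign times $\sigma$. No isotropic noise is added. We write $D_k(n)$ for the deficit of $Q_n$.

## 4 Convergence Theory on the Orthogonal Group

Our first theorem says that no saddle traps the algorithm and no eigenfunction is lost.

**Theorem 1** (Convergence of the whole basis). *Let the steps be nonincreasing, with $\sum\eta_n^2<\infty$ and $\sum\eta_n^{3/2}=\infty$, for example $\eta_n=(n+1)^{-2/3}$. For every $Q_0$, almost surely $D_k(n)\to0$ for all $k$. If $A$ is injective with simple eigenvalues, then almost surely $Q_n$ converges strongly to an orthogonal operator $Q_\infty$ with $Q_\infty\varphi_k=\pm e_k$ for all $k$.*

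*Proof Sketch.* Suppose that $\phi_k$ sits well below $\lambda_k$ in the spectrum. Then one of $e_1,\dots,e_k$ is partly missing from the span of $\phi_1,\dots,\phi_k$. We build an operator $Y$ that measures the coupling between these two spectral levels. The drift expands $Y$, up to an error quadratic in a commutator. A logarithmic Lyapunov function shows that this error has time average about $\eta$. The noise keeps $Y$ at size at least about $\sqrt\eta$, so the expansion wins. Since $Y$ is bounded, such configurations must be rare. See Appendix A. ∎

The same mechanism gives the optimal rate.

**Theorem 2** (Optimal last-iterate rate). *Let $p_i\propto i^{-a}$ with $a>1$. There is a constant $C_a$, depending only on $a$, with the following property. Take $N\ge3$ steps of size $\eta=N^{-1/2}$, and let $\delta\in(0,1)$. For every data distribution and every $Q_0$, with probability at least $1-\delta$,*

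$$D_k(N)\le\Big(\frac{2k\log N}{\sigma\lambda_k\delta}\Big)^{C_a}\frac1{\sqrt N}\qquad\text{simultaneously for all }k\text{ with }\lambda_k>0 .$$

*Proof Sketch.* The estimate behind Theorem 1 produces an accurate iterate in a short final portion of the run. We must show that its accuracy persists, although there may be no gap to restore it. We clip the spectrum at distance $\nu$ from $\lambda_k$, which reduces the effect of noise on the deficit by a factor $\nu$. We then raise $\nu$ to $1$ slowly enough for dissipation to pay for the change. See Appendix B. ∎

The algorithm uses neither $k$ nor any eigenvalue. Repeated and arbitrarily close eigenvalues are allowed. For the objective itself, whose supremum is $\sum p_i\lambda_i$, all dependence on the data disappears.

**Corollary 3.** *In the setting of Theorem 2, $\sum_ip_i\lambda_i-\mathbb E\mathcal J(Q_N)\le CN^{-c}$, where $c>0$ depends only on $a$, and $C$ only on $a$ and $\sigma$.*

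**Proposition 4** (Sharpness).

*(i) Let $N\ge k$. For every estimator of an ONB from $N$ samples, there is a distribution with $\|X\|=1$ and $\lambda_k\ge1/(2k)$ under which $D_k\ge1/(8\sqrt{kN})$ with probability at least $1/3$.*

*(ii) Suppose that $\xi_n$ is the exact coefficient. For every data distribution with $A\neq0$, every step sequence and every $N$, we have $\sup_{Q_0}\mathbb P(D_1(N)\ge\lambda_1/2)=1$.*

Both statements are proved in Appendix C.

## 5 Variational Problems: Operators Covered by the Theory

**PCA in function space.** For centered data, the algorithm learns the full Karhunen–Loève expansion. The distribution needs no density, so finite datasets are included.

**Neural tangent kernels.** Let $h_1,\dots,h_m\in H$ be the derivatives of a network's output with respect to its weights. With independent fair signs $\zeta_j$, the function $X=\sum_j\zeta_jh_j$ has the tangent kernel as its covariance. Both theorems apply after rescaling.

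**Laplace–Beltrami operators.** These are proposed as a next target in [1]. On a closed $d$-dimensional manifold, a Gaussian field with covariance proportional to $(1-\Delta)^{-s}$, $s>d/2$, satisfies our assumptions. Given samples of this field, the algorithm learns the Laplace eigenspaces in order. By Weyl's law, the factor in Theorem 2 is polynomial in $k$.

## 6 Algorithmic Details

**Backpropagation through the ODE.** Definition 1 is exactly stochastic gradient ascent on the generator. Let $\dot Q(t)=Z(t)Q(t)$ on $[0,1]$, and give the skew-adjoint paths $Z$ the metric $\int_0^1\|Z(t)\|_2^2dt$. A variation $\delta Z$ changes the endpoint by

$$\delta Q(1)=Q(1)\int_0^1Q(t)^*\,\delta Z(t)\,Q(t)\,dt .$$

Hence the sample gradient in $Z$ is $t\mapsto Q(t)\widehat KQ(t)^*$, where $\widehat K=Q(1)^*K_nQ(1)$. After a step of size $\eta$, the solution is $Q(t)\exp(t\eta\widehat K)$, as differentiation confirms. Its endpoint is $\exp(\eta K_n)Q(1)$.

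**Rank-2 paths.** Each $U_n$ is a plane rotation. When $Q_0=I$, concatenating these rotations writes every iterate as the endpoint of a rank-2 flow of the kind used in [1].

**Quadrature.** Suppose that $\Omega$ is a probability space and $|X|\le1$ pointwise. For one random point $\omega$ and an independent fair sign, $\xi=X(\omega)\phi_i(\omega)\pm\sigma$ satisfies (4). A single quadrature point for the coefficient therefore suffices for the optimal rate.

## 7 Conclusions, Limitations, & Future Work

One plane rotation per sample learns an entire ordered eigenbasis, from any start, with the optimal dependence on the sample size up to logarithms.

There are three limitations. First, we optimize the generator directly. Optimizing the weights of a finite network changes the metric, and our monotonicity formula need not survive. Second, the rotations are applied with exact inner products, although their coefficient may be estimated. Third, the exponent $C_a$ from our proof is large, and we do not claim optimal dependence on $k$, $\lambda_k$ or $\delta$. Identifying the network metrics that preserve global convergence is the natural next problem.

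## A Proof of Theorem 1

Constants $C,c>0$ are universal and may change between lines. In an operator identity, $O(x)$ denotes a term of Hilbert–Schmidt norm at most $Cx$. We write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$ and often omit the time index.

### A.1 Drift and dissipation

Fix $k$ with $\lambda_k>0$, and put

$$F=F_k,\qquad\gamma=\gamma_k=\min_{i\le k}(p_i-p_{i+1}),\qquad R=\big|M-\tfrac12(p_k+p_{k+1})\big|,\qquad G=[A,M].$$

By (4), $\mathbb E_nK_n=G$ and $\mathbb E_n\|K_n\|^2\le2$. The operator $R$ commutes with $F$, and $\gamma/2\le R\le1$. For bounded $Z$,

$$F^\perp[Z,M]F=RF^\perp ZF+F^\perp ZFR.\tag{5}$$

Since $[G,F]=F^\perp GF+(F^\perp GF)^*$, every bounded self-adjoint $g$ satisfies

$$\operatorname{tr}(g[G,F])=2\big\langle F^\perp gF,\;RF^\perp AF+F^\perp AFR\big\rangle.\tag{6}$$

One step conjugates $M$ and $F$ by $U$. The operators $U-I$ and $U-I-\eta K$ have rank at most two, and norms at most $\eta\|K\|$ and $\eta^2\|K\|^2/2$. Hence, for $\|Z\|\le1$,

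$$\|UZU^*-Z\|_1\le C\eta\|K\|,\qquad\|UZU^*-Z-\eta[K,Z]\|_1\le C\eta^2\|K\|^2.\tag{7}$$

We use a standard comparison of commutators. If a self-adjoint $T$ has an eigenbasis with eigenvalues $t_l$, then in that basis

$$\|[h(T),Z]\|_2^2=\sum_{l,m}\big(h(t_l)-h(t_m)\big)^2Z_{lm}^2.\tag{8}$$

Thus inequalities between increments of functions transfer to their commutators.

Given a *center* $\bar\lambda\in[0,1]$ and a *scale* $\mu\in(0,1]$, define

$$B=\frac{A-\bar\lambda}\mu,\quad s(x)=\operatorname{sgn}(x)\big(\sqrt{1+|x|}-1\big),\quad f(x)=\operatorname{sgn}(x)\log(1+|x|),\quad\kappa=\|[s(B),M]\|_2 .$$

Put $\ell=\ell(\mu)=1+\log(1/\mu)$, so that $\|f(B)\|\le\ell$. Finally, let

$$\Delta=\sum_ip_if\Big(\frac{\lambda_i-\bar\lambda}\mu\Big)-\operatorname{tr}(f(B)M).$$

Ky Fan's inequality and $M=\sum_j(p_j-p_{j+1})F_j$ give $0\le\Delta\le2\ell$ for every ONB. For an interval $\mathcal I$ of steps, write $\Theta=1+\sum_{n\in\mathcal I}\eta_n^2$.

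**Lemma 5** (Dissipation). *We have $\mathbb E_n\Delta_{n+1}\le\Delta_n-\eta_n\mu\kappa_n^2+C\ell\eta_n^2$. Consequently $\sum_{n\in\mathcal I}\eta_n\mu\,\mathbb E\kappa_n^2\le C\ell\Theta$.*

*Proof.* Since $f'=4(s')^2$, Cauchy–Schwarz gives $(x-y)(f(x)-f(y))\ge(s(x)-s(y))^2$. In an eigenbasis of $B$ with eigenvalues $x_l$,

$$\operatorname{tr}(f(B)[G,M])=\mu\sum_{l,m}(x_l-x_m)\big(f(x_l)-f(x_m)\big)M_{lm}^2\ge\mu\kappa^2 .$$

Apply (7), then sum over $\mathcal I$. ∎

Call $h$ *admissible* if $|h(x)-h(y)|\le C|s(x)-s(y)|$. On the eigenvalues of $M$, the operators $R$ and $F$ are functions of $M$ with Lipschitz constants at most $1$ and $1/\gamma$. By (8), every admissible $h$ satisfies

$$[h(B),M]=O(\kappa),\qquad[h(B),R]=O(\kappa),\qquad[h(B),F]=O(\kappa/\gamma).\tag{9}$$

The functions $u(x)=\sqrt{1+|x|}$ and $v(x)=x/u(x)$ are admissible. So is any fixed Lipschitz function that is constant on each side of $[-20,20]$.

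### A.2 An unstable coordinate

Let $\chi(x)=(1-|x|)_+$. Let $\psi$ equal $1$ on $[-16,-4]$, vanish outside $(-17,-3)$, and be linear in between. In this subsection, a function's name also denotes its value at $B$. Define

$$W=\chi M\psi,\qquad Y=\chi F^\perp WF\psi .$$

Since $\chi\psi=0$, we have $W=\chi[M,\psi]$. Thus $\|Y\|_2\le\|W\|_2\le\min(1,C\kappa)$. The derivative of $Y$ along a skew-adjoint $K$ is

$$\partial_KY=\chi F^\perp\chi[K,M]\psi F\psi-\chi[K,F]WF\psi+\chi F^\perp W[K,F]\psi.\tag{10}$$

**Lemma 6** (Expansion). *At every ONB,*

$$\langle Y,\partial_GY\rangle\ge\mu\gamma\|Y\|_2^2-C\mu\gamma^{-1}\kappa^2\|Y\|_2 .$$

*Proof.* Since $B=uv$,

$$G=\mu\big(u[v,M]+[u,M]v\big).\tag{11}$$

Let $\Pi=\mathbf 1_{[-20,20]}(B)$, so that $\|u\Pi\|,\|v\Pi\|\le C$. Substitute $vF=Fv+[v,F]$ into $\Pi GF\Pi$. By (9), this gives $\Pi[G,F]\Pi=O(\mu\kappa+\mu\kappa^2/\gamma)$. Because $W=\Pi W\Pi$ and $\|W\|\le\min(1,C\kappa)$, the last two terms of (10) are $O(\mu\kappa^2/\gamma)$ when $K=G$.

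For the first term, use the identity

$$\chi[G,M]\psi=[\chi G\psi,M]+\chi G[M,\psi]-[\chi,M]G\psi .$$

We have $v[M,\psi]=[M,v\psi]-[M,v]\psi=O(\kappa)$ and $\|\chi u\|\le C$. So (11) gives $\chi G[M,\psi]=O(\mu\kappa^2)$. Exchanging $\chi$ with $\psi$ and taking adjoints bounds the last term in the same way.

Let $\alpha(x)$ be $x+2$ clipped to $[1,3]$, and let $\beta(x)$ be $-x-2$ clipped to $[1,15]$. The clipping is inactive on the supports of $\chi$ and $\psi$, respectively. Hence $\chi G\psi=\mu\widetilde W$, where $\widetilde W=\alpha W+W\beta$. By (5),

$$\partial_GY=\mu\,\chi\big(RF^\perp\widetilde WF+F^\perp\widetilde WFR\big)\psi+O(\mu\kappa^2/\gamma).$$

Now move $\alpha$, $\beta$ and $R$ to the outside. Each exchange produces a commutator from (9) multiplied by $W$, and so costs $O(\mu\kappa^2/\gamma)$. We obtain

$$\partial_GY=\mu\big(RY\beta+\alpha YR+R\alpha Y+Y\beta R\big)+O(\mu\kappa^2/\gamma).$$

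Each of the first two terms in parentheses has inner product at least $\frac\gamma2\|Y\|_2^2$ with $Y$. For the third, $R\alpha=\sqrt\alpha R\sqrt\alpha+[R,\sqrt\alpha]\sqrt\alpha$ gives

$$\langle Y,R\alpha Y\rangle\ge-C\kappa\|Y\|_2^2\ge-C\kappa^2\|Y\|_2 .$$

The fourth term is treated like the third. ∎

Now take the center $\bar\lambda=\lambda_j$, with $j\le k$. Define

$$\mathcal B=\mathcal B(j,\mu)=\Big\{\|F^\perp e_j\|^2\ge\tfrac1{2k},\ \ \langle\phi_k,\psi\phi_k\rangle\ge\tfrac12\Big\},\qquad\varrho=\sigma\gamma\Big(\frac{\gamma\lambda_k}k\Big)^{3/2}.$$

**Lemma 7** (Excitation). *On $\mathcal B$, we have $\mathbb E_n\|\partial_{K_n}Y\|_2\ge\varrho/12-C\kappa/\gamma$.*

*Proof.* When $i_n=k$,

$$[K,M]=\xi\big((p_k-M)X\otimes\phi_k+\phi_k\otimes(p_k-M)X\big).$$

Since $\chi e_j=e_j$, the vector $\chi F^\perp\chi e_j$ is within $C\kappa/\gamma$ of $F^\perp e_j$, which is orthogonal to $\phi_k$. Put $z=(p_k-M)F^\perp e_j$. Then (10) gives

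$$\langle e_j,(\partial_KY)\phi_k\rangle=\xi\langle z,X\rangle\|F\psi\phi_k\|^2+O\big(|\xi|\|X\|\kappa/\gamma\big).$$

On $\mathcal B$ we have $\|F\psi\phi_k\|^2\ge1/4$ and $\langle z,e_j\rangle\ge\gamma/(2k)$. Since $\|z\|\le1$ and $\mathbb E\|X\|^4\le1$, Hölder's inequality yields

$$\frac{\gamma\lambda_k}{2k}\le\mathbb E_n\big[\langle z,X\rangle\langle e_j,X\rangle\big]\le\mathbb E_n\big[|\langle z,X\rangle|^{2/3}\|X\|^{4/3}\big]\le\big(\mathbb E_n|\langle z,X\rangle|\big)^{2/3}.$$

The claim follows from (4) and $\mathbb P(i_n=k)=p_k\ge\gamma$. ∎

**Lemma 8** (Escape). *If the steps are nonincreasing and at most $\mu$ on $\mathcal I$, then*

$$\sum_{n\in\mathcal I}\eta_n^{3/2}\,\mathbb P(\mathcal B_n)\le\frac{C\ell\Theta}{\gamma^2\varrho^2\sqrt\mu}.$$

*Proof.* Put $\epsilon_n=\sqrt{\eta_n/\mu}\in[\eta_n,1]$ and $\Lambda_n=(\|Y_n\|_2^2+\epsilon_n^2)^{1/2}\le2$. Let $Z=\eta_n\partial_{K_n}Y$. By (7) and the product rule, $Y_{n+1}=Y_n+Z+O(\eta_n^2\|K_n\|^2)$. Hence

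$$\Lambda_{n+1}\ge\Lambda_n+\frac{\langle Y_n,Z\rangle}{\Lambda_n}+\mathcal R-C\eta_n^2\|K_n\|^2-(\epsilon_n-\epsilon_{n+1}),$$

where

$$\mathcal R=\big(\|Y_n+Z\|_2^2+\epsilon_n^2\big)^{1/2}-\Lambda_n-\langle Y_n,Z\rangle/\Lambda_n .$$

Convexity gives $\mathcal R\ge0$. Also $\mathbb E_nZ=\eta_n\partial_GY$, so Lemma 6 bounds the linear term from below. We distinguish two cases.

If $\|Y_n\|_2>\epsilon_n$, the positive term of Lemma 6 contributes at least $\eta_n\mu\gamma\epsilon_n/2\ge\frac12\varrho^2\sqrt\mu\,\eta_n^{3/2}$.

If $\|Y_n\|_2\le\epsilon_n$, the component of $(Z,0)$ orthogonal to $(Y_n,\epsilon_n)$ has squared norm at least $\|Z\|_2^2/2$. Therefore

$$\mathcal R\ge\frac{\|Z\|_2^2/2}{2(\Lambda_n+\|Z\|_2)}\ge\frac{\|Z\|_2^2}{6(\epsilon_n+\|Z\|_2)} .$$

The right side is convex and increasing in $\|Z\|_2$. On $\mathcal B_n\cap\{\kappa_n\le c_1\gamma\varrho\}$, with $c_1$ small, Lemma 7 gives $\mathbb E_n\|Z\|_2\ge\eta_n\varrho/24$. Jensen's inequality then gives $\mathbb E_n\mathcal R\ge c\varrho^2\sqrt\mu\,\eta_n^{3/2}$.

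To remove the restriction on $\kappa_n$, note that $\eta_n\le\mu$ implies

$$\varrho^2\sqrt\mu\,\eta_n^{3/2}\,\mathbf 1\{\kappa_n>c_1\gamma\varrho\}\le C\gamma^{-2}\eta_n\mu\kappa_n^2 .$$

In all cases, therefore,

$$\mathbb E_n\Lambda_{n+1}-\Lambda_n\ge c\varrho^2\sqrt\mu\,\eta_n^{3/2}\mathbf 1_{\mathcal B_n}-C\gamma^{-2}\eta_n\mu\kappa_n^2-C\eta_n^2-(\epsilon_n-\epsilon_{n+1}).$$

Sum over $\mathcal I$ and apply Lemma 5. ∎

### A.3 From escape to convergence

Let $q_k=\langle\phi_k,(\lambda_k-A)_+\phi_k\rangle$, so that $D_k\le\sum_{i\le k}q_i$.

**Lemma 9.** *Let $t\in(0,1]$. If the steps are nonincreasing and at most $t$ on $\mathcal I$, then*

$$\sum_{n\in\mathcal I}\eta_n^{3/2}\,\mathbb P\big(q_k(n)>200t\big)\le\frac{Ck^4}{\sigma^2\gamma_k^7\lambda_k^3}\cdot\frac{\ell(t)\,\Theta}{\sqrt t}.$$

*Proof.* Define $\kappa$ using the center $\lambda_k$ and the scale $t$. By Lemma 5 and Markov's inequality, the events $\{\kappa_n>\gamma\}$ contribute at most $C\ell(t)\Theta/(\gamma^2\sqrt t)$.

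Suppose that $\kappa\le\gamma$ and $q_k>200t$. Let $\lambda$ be distributed according to the spectral measure of $A$ at $\phi_k$. By (8), the variance of $s((\lambda-\lambda_k)/t)$ is

$$\tfrac12\|[s(B),\phi_k\otimes\phi_k]\|_2^2\le\kappa^2/\gamma^2\le1 .$$

The variable $y=(1+(\lambda_k-\lambda)_+/t)^{1/2}$ is a 1-Lipschitz function of this one, so its variance is also at most $1$. Its second moment exceeds $201$, so its mean exceeds $14$. By Chebyshev's inequality, $y$ is within $2$ of its mean with probability at least $3/4$. Thus there is $d\ge8t$ such that $\lambda_k-\lambda\in[d,2d]$ with probability at least $3/4$.

It follows that $\sum_{j\le k}\langle e_j,\phi_k\rangle^2\le1/4$, and hence $\sum_{j\le k}\|Fe_j\|^2\le k-3/4$. So some $j\le k$ has $\|F^\perp e_j\|^2\ge1/(2k)$.

Put $d'=d+\lambda_j-\lambda_k$. On the same event, $\lambda_j-\lambda\in[d',2d']$, and in particular $d'\le1$. Choose an integer $m\ge0$ such that $\mu=2^mt$ satisfies $4\mu\le d'<8\mu$. Then $\mathcal B(j,\mu)$ occurs. Sum Lemma 8 over $j\le k$ and these scales. ∎

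*Proof of Theorem 1.* Let $\lambda_k>0$. By (6) with $g=A$, and by (7),

$$\mathbb E_nD_k(n+1)\le D_k(n)+C\eta_n^2 .$$

Thus $D_k(n)+C\sum_{m\ge n}\eta_m^2$ is a nonnegative supermartingale, and $D_k(n)$ converges almost surely. Apply Lemma 9 to the indices $1,\dots,k$. For every $t\in(0,1]$ it gives

$$\sum_n\eta_n^{3/2}\,\mathbb P(D_k(n)>200kt)<\infty .$$

Since $\sum\eta_n^{3/2}=\infty$, these probabilities tend to zero along a subsequence. The limit of $D_k(n)$ is therefore zero. If $\lambda_k=0$, use $D_k\le D_{k-1}$.

Now let $A$ be injective with simple eigenvalues. By (3), the distance from $Q_n\varphi_k$ to $\{\pm e_k\}$ tends to zero. Almost surely $\sum\eta_n^2\|K_n\|^2<\infty$, so the increments tend to zero and the sign is eventually constant. The $e_k$ are complete, which gives strong convergence to an orthogonal operator. ∎

## B Proof of Theorem 2

Here $\eta=N^{-1/2}$. Fix $k$ with $\lambda_k>0$ and a scale $\mu\in[\eta,1]$. Define $B,\kappa,\Delta,\ell$ using this scale and the center $\lambda_k$. Note that $\ell\le2\log N$. Put $T=A-\lambda_k$.

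### B.1 The clipped deficit

Let $g_1$ be the odd function whose derivative is $1$ on $[0,1]$, $2-x$ on $[1,2]$, and $0$ afterwards. For $\nu\in[\mu,1]$, put $g=\nu g_1(T/\nu)$, with positive and negative parts $g_\pm$. Define

$$V_\nu=\operatorname{tr}(F^\perp g_+)+\operatorname{tr}(Fg_-),\qquad w_\nu=\operatorname{tr}(F^\perp\mathbf 1_{T>\nu})+\operatorname{tr}(F\mathbf 1_{T<-\nu}).$$

Then $V_\nu=\operatorname{tr}g_+-\operatorname{tr}(Fg)$ and $\|g\|\le3\nu/2$. By (2), $V_\nu\le V_1=D_k$. For $x\ge0$, the function $g_1(x)-xg_1'(x)$ lies in $[0,3/2]$ and vanishes on $[0,1]$. Differentiating in $\nu$ therefore gives

$$V_{\nu'}-V_\nu\le\tfrac32(\nu'-\nu)\,w_\nu\qquad(\nu'\ge\nu).\tag{12}$$

**Lemma 10.** *There is a universal $c_2>0$ such that, if $V_\nu\le\nu/4$ and $\Delta\le c_2\gamma^2/\ell$, then*

$$\operatorname{tr}(g[G,F])\ge\tfrac1{16}\gamma\nu^2w_\nu-C\gamma^{-1}\mu\kappa^2V_\nu .$$

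*Proof.* **Step 1: a small commutator.** Conjugate $M$ by $\exp(\tau K)$, where $K=[f(B),M]$. The function $\operatorname{tr}(f(B)M)$ then has derivative $\|K\|_2^2$ at $\tau=0$, and second derivative bounded in absolute value by $4\ell\|K\|_2^2$. It cannot increase by more than $\Delta$. Taking $\tau=1/(4\ell)$ gives $\|[f(B),M]\|_2^2\le8\ell\Delta$.

As functions of $T$, the derivative of $g$ is at most $3\nu$ times that of $f(T/\mu)$. For $c_2$ small, (8) therefore gives

$$\|[g,R]\|_2\le\|[g,M]\|_2\le\gamma\nu/16.\tag{13}$$

We use this through the following observation. Let $S$ be self-adjoint, with an eigenbasis, on a closed subspace invariant under $R$. Then

$$\tfrac\nu4\le S\le2\nu\quad\text{and}\quad\|[R,S]\|_2\le\tfrac{\gamma\nu}{16}\quad\Longrightarrow\quad\langle x,RSx\rangle\ge0\ \text{ for all }x.\tag{14}$$

Indeed, $RS=S^{1/2}RS^{1/2}+[R,S^{1/2}]S^{1/2}$. The first term is at least $\gamma\nu/8$. By (8), the second has norm at most $\sqrt2\,\gamma\nu/16$.

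**Step 2: the main term.** Put $Z=F^\perp gF$. Write $T-g=h_+-h_-$, where $h_\pm\ge0$ is supported on $\{\pm T>\nu\}$. By (6),

$$\operatorname{tr}(g[G,F])\ge2\gamma\|Z\|_2^2+2I_++2I_-,\qquad I_\pm=\pm\big\langle Z,\;RF^\perp h_\pm F+F^\perp h_\pm FR\big\rangle .$$

From $\|Z\|_2\le\|F^\perp g_+\|_2+\|g_-F\|_2$ we obtain $\|Z\|_2^2\le3\nu V_\nu$.

For a lower bound, put $P=\mathbf 1_{T<-\nu}$ and $P'=\mathbf 1_{T\le-\nu/2}$. Then $\|FP'\|^2\le\operatorname{tr}(FP')\le2V_\nu/\nu\le1/2$. By (8),

$$2\|Z\|_2^2=\|[g,F]\|_2^2\ge\tfrac{\nu^2}4\big(\|PF\|_2^2-\|PFP'\|_2^2\big)\ge\tfrac{\nu^2}8\operatorname{tr}(FP).$$

The same holds with $(T,F)$ replaced by $(-T,F^\perp)$. Together these give $\|Z\|_2^2\ge\nu^2w_\nu/32$.

**Step 3: the tails.** Put

$$r=\sqrt{h_-},\qquad b=\max(-g-\nu/2,\ \nu/2),\qquad S=F(g+\nu/2)F .$$

We have $\nu/2\le b\le\nu$. Since $Fg_-F\le V_\nu$, we also have $\nu/4\le S\le2\nu$ on the range of $F$. By (13), the observation (14) applies to both $b$ and $S$.

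Since $Z^*=F(g+\nu/2)-S$, and $g\le-\nu$ on the support of $r$, we have $-Z^*r=Fbr+Sr$. Substituting this into $I_-=-\operatorname{tr}(Z^*Rr^2F)-\operatorname{tr}(Z^*r^2FR)$ gives

$$I_-=\operatorname{tr}(Fr\,bR\,rF)+\operatorname{tr}(S\,rRrF)+\operatorname{tr}(Fbr^2F\,R)+\operatorname{tr}(Fr^2F\,RS)-\operatorname{tr}(Z^*[R,r]rF).$$

The first and fourth terms are nonnegative by (14). The second is the trace of a product of two positive operators. The third is at least $\frac{\gamma\nu}4\|rF\|_2^2$.

As a function of $T$, the derivative of $r$ vanishes for $|T|<\nu$ and has modulus at most $|T|^{-1/2}$ elsewhere. Since $\nu\ge\mu$, comparison with $\sqrt\mu\,s(T/\mu)$ gives $\|[R,r]\|_2\le3\sqrt\mu\,\kappa$. Thus

$$I_-\ge\tfrac{\gamma\nu}4\|rF\|_2^2-3\sqrt\mu\,\kappa\|Z\|_2\|rF\|_2\ge-\frac{9\mu\kappa^2\|Z\|_2^2}{\gamma\nu}\ge-\frac{27\mu\kappa^2V_\nu}\gamma .$$

Replacing $(T,F)$ by $(-T,F^\perp)$ turns $I_-$ into $I_+$ and preserves $V_\nu$. In that case $r$ has finite rank, so all traces remain finite. Also $S$ is a compact perturbation of a scalar on the range of $F^\perp$, so it has an eigenbasis. The same bound therefore holds for $I_+$. ∎

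### B.2 Accuracy persists

**Lemma 11** (No return). *For $n_0\le N$,*

$$\mathbb P\big(D_k(N)>\mu\mid\mathcal F_{n_0}\big)\le C\Big(\frac{D_k(n_0)}\mu+\frac{\ell\Delta_{n_0}}{\gamma^2}+\frac{\ell^2}{\gamma^2}\cdot\frac{N-n_0}N+\frac{\eta\log N}{\gamma\mu}\Big).$$

*Proof.* Set

$$\nu_n=\max\Big\{\mu,\ \big(1+\gamma\eta(N-n)/48\big)^{-1}\Big\}.$$

Then $\nu_N=1$ and $0\le\nu_{n+1}-\nu_n\le\gamma\eta\nu_n^2/24$. For a large universal $C_3\ge1/c_2$, define

$$\Phi_n=\frac{4V_{\nu_n}(Q_n)}\mu+\frac{C_3\ell\Delta_n}{\gamma^2}\ge0 .$$

While $\Phi_n\le1$, Lemma 10 applies. Together with (7), it gives

$$\mathbb E_nV_{\nu_n}(Q_{n+1})\le V_{\nu_n}(Q_n)-\tfrac1{16}\gamma\eta\nu_n^2w_{\nu_n}(Q_n)+C\gamma^{-1}\eta\mu^2\kappa_n^2+C\eta^2\nu_n .$$

By (12) and (7), changing the scale to $\nu_{n+1}$ adds at most $\frac1{16}\gamma\eta\nu_n^2(w_{\nu_n}(Q_n)+C\eta)$ in expectation. The terms containing $w_{\nu_n}$ cancel. For $C_3$ large, the dissipation in Lemma 5 absorbs the term containing $\kappa_n^2$. Hence, on $\{\Phi_n\le1\}$,

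$$\mathbb E_n\Phi_{n+1}\le\Phi_n+C\eta^2\big(\nu_n/\mu+\ell^2/\gamma^2\big).$$

Since $\eta^2=1/N$, summing the harmonic series gives

$$\sum_{n_0\le n<N}\eta^2\nu_n\le\mu\frac{N-n_0}N+\frac{C\eta\log N}\gamma .$$

Stop at the first $n\ge n_0$ with $\Phi_n>1$. Optional stopping and Markov's inequality bound the probability of stopping by time $N$ by the stated quantity. If there is no stop, then $D_k(N)=V_1(Q_N)\le\mu/4$. ∎

### B.3 Choice of parameters

*Proof of Theorem 2.* First fix $k$. Put $\varepsilon=c\,\delta\gamma_k^2/\log^2N$, with $c$ small. Let $J\ge k$ be minimal with $\sum_{i>J}p_i\le\varepsilon$. Define

$$\mathcal S=\{i\le J:\lambda_i\ge\varepsilon\lambda_k\},\qquad L=\frac{J^5\log N}{\sigma^2\gamma_J^7(\varepsilon\lambda_k)^3},\qquad t=\eta\Big(\frac{C_4L}{\varepsilon\delta}\Big)^2,\qquad\mu=\frac{200kt}\varepsilon,$$

where $C_4$ is large. The set $\mathcal S$ contains $1,\dots,k$. We show that $\mathbb P(D_k(N)>\mu)\le\delta$. Since $D_k\le1$, we may assume $\mu\le1$, and then $\eta\le t\le\mu$.

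Let $\mathcal I$ consist of the integers in $(N-\varepsilon N,N]$, imagining the run continued for one more step. Then $\Theta\le2$ and $\sum_{\mathcal I}\eta^{3/2}\ge\varepsilon/\sqrt\eta$. Sum Lemma 9 over $i\in\mathcal S$. This shows that some deterministic $n_0\in\mathcal I$ satisfies

$$\mathbb P\Big(\max_{i\in\mathcal S}q_i(n_0)>200t\Big)\le\frac{CL}\varepsilon\sqrt{\frac\eta t}\le\frac\delta2 .$$

Outside this event, $D_k(n_0)\le200kt=\varepsilon\mu$. Moreover, $\Delta_{n_0}$ is the $p$-weighted sum of the terms

$$f\big((\lambda_i-\lambda_k)/\mu\big)-\langle\phi_i,f(B)\phi_i\rangle,$$

which we bound in three cases:

- For $i\in\mathcal S$, the term is at most $q_i/\mu\le\varepsilon$.
- For $i\le J$ outside $\mathcal S$, it is at most $2\varepsilon$. Indeed $\lambda_i<\varepsilon\lambda_k$, and $\lambda\mapsto f((\lambda-\lambda_k)/\mu)$ has slope at most $2/\lambda_k$ on $[0,\lambda_k/2]$.
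- For $i>J$, it is at most $2\ell$, and these indices have total weight at most $\varepsilon$.

Thus $\Delta_{n_0}\le C\ell\varepsilon$. Since $\eta/\mu\le\varepsilon$, Lemma 11 bounds the remaining failure probability by $C\varepsilon\gamma_k^{-2}\log^2N\le\delta/2$.

For the power-law prior, $\gamma_i\asymp i^{-a-1}$ and $\sum_{i>J}p_i\asymp J^{1-a}$, with constants depending on $a$. Hence $1/\varepsilon$, $J$, $L$ and $\mu/\eta$ are each bounded by a power of $2k\log N/(\sigma\lambda_k\delta)$, with exponent depending only on $a$. Finally, replace $\delta$ by $\delta/(2k^2)$ and take a union bound over $k$. ∎

## C Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* Summation by parts gives

$$\sum_ip_i\lambda_i-\mathcal J=\sum_k(p_k-p_{k+1})D_k .$$

Fix an integer $m\ge2$. The terms with $k>m$ contribute at most $p_{m+1}\le1/m$. Let $j\le m$ be the last index with $\lambda_j\ge m^{-2}$, or $j=0$ if there is none. For $j<k\le m$, we have $D_k\le D_j+1/m$. Applying Theorem 2 with $\delta=1/m$ to the indices $k\le j$, the expected sum is at most

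$$\frac3m+\Big(\frac{2m^4\log N}\sigma\Big)^{C_a}N^{-1/2}.$$

Take $m=\lceil N^{1/(16C_a)}\rceil$. ∎

*Proof of Proposition 4.* (i) This is Le Cam's two-point argument. Fix orthonormal $x_1,\dots,x_{k+1}$ and put $\varepsilon=\frac14\sqrt{k/N}$. Under $\mathbb P_\pm$, let $X$ be a fair sign times $x_j$. The index $j$ has probability $1/k$ for $j<k$, probability $(1\pm\varepsilon)/(2k)$ for $j=k$, and probability $(1\mp\varepsilon)/(2k)$ for $j=k+1$.

Apply Ky Fan's inequality to the average of the two covariances. It shows that the two deficits of any ONB sum to at least $\varepsilon/k$. The Kullback–Leibler divergence between the $N$-sample laws is

$$\frac{N\varepsilon}k\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac3{16}.$$

By Pinsker's inequality, their total variation distance is less than $1/3$. Under one of the two laws, the deficit is therefore at least $\varepsilon/(2k)=1/(8\sqrt{kN})$ with probability at least $1/3$.

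(ii) With exact coefficients, $\|K_n\phi_1\|\le\|X_n\|\,|\langle X_n,\phi_1\rangle|$ for every value of $i_n$. Choose $Q_0$ with $Q_0\varphi_1=\varphi_m$, and put $d_n=\|Q_n\varphi_1-\varphi_m\|$. Then $d_0=0$ and

$$d_{n+1}\le d_n+\eta_n\|X_n\|\big(|\langle X_n,\varphi_m\rangle|+\|X_n\|d_n\big).$$

As $m\to\infty$, the functions $\varphi_m$ tend weakly to zero, so $d_N\to0$ for every fixed sample sequence. Since $\langle\varphi_m,A\varphi_m\rangle\to0$ as well, $D_1(N)\to\lambda_1$ almost surely. ∎
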